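\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}
\newcommand{\Kl}{\underline{\mathcal K}}
\newcommand{\Ku}{\overline{\mathcal K}}
\newcommand{\R}{\mathbb R}

\begin{document}
\title{Log-Scale Quantization in Distributed Gradient Tracking:
A Corrected Convergence Theorem with a Short Lyapunov Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient tracking lets a network minimize a sum of private costs through local
communication. The main theorem of Doostmohammadian, Qureshi, Khalesi, Rabiee,
and Khan (arXiv:2406.00621) asserts that its continuous-time version reaches
the exact optimizer when messages pass through a sector-bound map, such as a
logarithmic quantizer. This statement is false, so it cannot be proved at full
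strength: it fails on two nodes for every step-size and every quantization
level. We prove a corrected statement by adding three elementary differential
inequalities. It retains non-convex local costs and arbitrarily switching
weight-balanced digraphs. Convergence is exact and exponential if the sector
condition holds for increments. Under sufficiently fine log-scale quantization
it is exponential up to a residual proportional to the quantization level.
Examples show that the step-size bound, the admissible quantization level, and
the residual have the right order. For linear links on a fixed undirected
network, a few lines recover the whole step-size range originally claimed.
\end{abstract}

\def\abstractname{Note to Practitioners}
\begin{abstract}
Start each gradient tracker at the local gradient, not at zero. With a small
enough step-size, the trackers tolerate arbitrarily coarse log-scale
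quantization at no cost in final accuracy. Quantizing the decision variables
can leave a relative error of about the quantization level times the condition
number, and a smaller step-size does not remove it.
\end{abstract}

\section{Introduction}
\IEEEPARstart{N}{odes} that train a common model over limited channels must
round the numbers they exchange. Log-scale quantization is attractive because
its relative error is uniformly small. Doostmohammadian \emph{et al.}
\cite{source} insert it into continuous-time gradient tracking and claim exact
convergence. Their argument freezes the nonlinearity into a matrix, locates
the eigenvalues by perturbation theory and determinant identities, and infers
stability of the nonlinear switching system. However, nodes whose states lie in
one quantization cell cannot detect that they disagree. This produces
equilibria away from the optimizer, and the statement must be repaired before
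its proof can be simplified.

Gradient tracking is analyzed in discrete time in \cite{diging,quli}. The
closest continuous-time result that we know is due to Carnevale \emph{et al.}
\cite{carnevale}, who prove exponential and input-to-state stability for
strongly convex local costs on a fixed undirected graph. Kia \emph{et al.}
\cite{kia} treat balanced digraphs for a different dynamics. For consensus
without costs, it is known that quantized states agree only up to a cell
\cite{ceragioli,wei}. For a log-quantized resource-allocation method on a fixed
undirected graph, Doostmohammadian and Pequito \cite{pequito} note that
equilibria need not be optimal and bound the residual. We borrow two ideas.
The first is to add the cost at the network average to measures of
disagreement, as in \cite{scutari,zhang}. The second is the Lur'e integral of
the nonlinearity, used for consensus on digraphs by Wei \emph{et al.}
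\cite{wei}.

This paper makes three contributions. (i) We disprove
\cite[Theorem~2]{source} (Example~\ref{ex_false}). (ii) We prove its
conclusion, with its step-size range, for unquantized links on a fixed
undirected network (Theorem~\ref{thm_lin}). We then prove a corrected version
for nonlinear links and switching digraphs (Theorem~\ref{thm_main}). The proofs
use no linearization, Hessians, or eigenvalue perturbation. (iii) We show by
examples that the main corrections are necessary.

Section~\ref{sec_prob} fixes the setting, and Section~\ref{sec_main} contains
the theorems and proofs. The examples follow in Section~\ref{sec_ex}, and
Section~\ref{sec_con} concludes.

\section{Assumptions, Terminology, and Problem Statement}\label{sec_prob}
A network of $n\ge2$ nodes seeks the minimizer $z^*\in\R^p$ of
$F=\frac1n\sum_{i=1}^n f_i$, where only node $i$ knows $f_i$. The nodes
communicate with nonnegative weights $A=[a_{ij}(t)]$ and $B=[b_{ij}(t)]$. The
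Laplacian of $A$ is $\operatorname{diag}(A\mathbf 1_n)-A$, and likewise for $B$.

\begin{ass}\label{ass_net}
The weights are measurable in $t$ and balanced:
$A\mathbf 1_n=A^\top\mathbf 1_n$ and $B\mathbf 1_n=B^\top\mathbf 1_n$. At all
times, the row sums of $A$ and $B$ are at most $\Lambda/2$, and the symmetric
part of each Laplacian has second smallest eigenvalue at least $\lambda>0$.
\end{ass}

Such constants exist under arbitrary switching among finitely many connected,
balanced, weighted digraphs.

\begin{ass}\label{ass_cost}
Each $\nabla f_i$ is $L$-Lipschitz and $F$ is $\mu$-strongly convex. The $f_i$
may be non-convex.
\end{ass}

For a stacked vector $v=(v_1,\dots,v_n)\in\R^{np}$, write
$\bar v=\mathbf 1_n\otimes\frac1n\sum_i v_i$ and $\tilde v=v-\bar v$. These are
complementary orthogonal projections. Put $x^*=\mathbf 1_n\otimes z^*$ and
$g(x)=(\nabla f_i(x_i))_i$. Let $P$ and $Q$ be the Laplacians of $A$ and $B$,
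tensored with $I_p$. Norms are Euclidean, and scalar maps act coordinatewise.

\subsection{Effect of Quantization}
States are sent through a map $h_1:\R\to\R$ and trackers through a map $h_2$;
in \cite{source} the two coincide. Both vanish at $0$, have at most countably
many discontinuities, and are sector-bound:
\begin{equation}\label{eq_sector}
0<\Kl\le h_\ell(z)/z\le\Ku\qquad(z\ne0,\ \ell=1,2).
\end{equation}
This condition concerns values, whereas agreement depends on increments. We say
that $h_1$ has \emph{defect} $\delta\ge0$ if some $\varphi:\R\to\R$ satisfies,
for all $z\neq z'$,
\begin{equation}\label{eq_defect}
\Kl\le\frac{\varphi(z)-\varphi(z')}{z-z'}\le\Ku,
\qquad |h_1(z)-\varphi(z)|\le\delta\Kl|z|.
\end{equation}
Thus $\delta=0$ means that the increments of $h_1$ obey the sector condition.
Every map satisfying \eqref{eq_sector} has defect $(\Ku-\Kl)/(2\Kl)$, by taking
$\varphi(z)=(\Kl+\Ku)z/2$. The log-scale quantizer of level $\rho>0$ is
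\[
q(z)=\operatorname{sgn}(z)\exp\big(\rho\,[\rho^{-1}\log|z|]\big),\qquad q(0)=0,
\]
where $[\cdot]$ is the nearest integer. It has $\Kl=e^{-\rho/2}$,
$\Ku=e^{\rho/2}$, and $\delta=(e^\rho-1)/2$.

\section{Gradient Tracking over Networks: Algorithm and Main Results}
\label{sec_main}
\subsection{Algorithm}
In stacked form, the dynamics of \cite{source} is
\begin{equation}\label{eq_dyn}
\dot x=-P\xi-\alpha y,\qquad \dot y=-Q\zeta+\tfrac{d}{dt}g(x),
\qquad \xi=h_1(x),\quad\zeta=h_2(y).
\end{equation}
Theorem~2 of \cite{source} claims, for any odd sector-bound $h_1=h_2$, that
$(x,y)\to(x^*,0)$ when
\begin{equation}\label{eq_claim}
0<\alpha<
\frac{\min\{|\operatorname{Re}\lambda_2^A|,|\operatorname{Re}\lambda_2^B|\}}
{L\Ku}.
\end{equation}
Here $\lambda_2^A,\lambda_2^B$ are the nonzero Laplacian eigenvalues closest to
the imaginary axis. On undirected networks the numerator is the best choice of
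$\lambda$. The claim can also be read as requiring $\alpha$ to be sufficiently
small. Example~\ref{ex_false} refutes both readings.

Since $h_\ell$ may jump, we use Krasovskii solutions, as in \cite{ceragioli}.
These are locally absolutely continuous pairs $(x,y)$ that satisfy
\eqref{eq_dyn} almost everywhere, with each scalar value $h_\ell(z)$ replaced
by some element of
\[
\mathcal H_\ell(z)=\bigcap_{\epsilon>0}\overline{\operatorname{conv}}\,
h_\ell\big([z-\epsilon,z+\epsilon]\big).
\]
This set contains $h_\ell(z)$, so classical solutions are included. Its
elements obey the bounds on $h_\ell(z)$ in
\eqref{eq_sector}--\eqref{eq_defect}, because those bounds are continuous in
$z$. Our results hold for every solution.\footnote{In the variables
$(x,y-g(x))$ the right-hand side is measurable in time, upper semicontinuous in
the state, and of linear growth, with nonempty compact convex values. Such an
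inclusion has a solution on $[0,\infty)$ from every initial state
\cite[Ch.~2]{filippov}.} We assume the usual initialization
\begin{equation}\label{eq_init}
\textstyle\sum_i y_i(0)=\sum_i\nabla f_i(x_i(0)).
\end{equation}
Remark~\ref{rem_init} covers all other initial states.

\subsection{Proof of Convergence}
We first choose units. Replace $t,f_i,y$ by $\alpha Lt,f_i/L,y/L$, replace
$h_1(z),h_2(z)$ by $h_1(z)/\Ku,\ h_2(Lz)/(L\Ku)$, and multiply the weights by
$\Ku/(\alpha L)$. This preserves \eqref{eq_dyn}, \eqref{eq_init}, and $\delta$.
The new constants are
\begin{equation}\label{eq_units}
\alpha=L=\Ku=1,\qquad k:=\Kl\le1,\qquad\mu\le1.
\end{equation}
In terms of the old ones, the new $k,\mu,\lambda,\Lambda$ equal $\Kl/\Ku$,
$\mu/L$, $\Ku\lambda/(\alpha L)$, $\Ku\Lambda/(\alpha L)$.
\emph{The lemmas and proofs use these units, and the theorems are stated in the
original ones.} Derivatives are taken almost everywhere. Since $g$ is now
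$1$-Lipschitz, $\|\frac d{dt}g(x)\|\le\|\dot x\|$.

The first lemma is standard; see \cite{olfati} for its first inequality.

\begin{lem}\label{lem_graph}
For $M\in\{P,Q\}$ and all $v$, we have $M\bar v=\overline{Mv}=0$ and
\[
v^\top Mv\ge\lambda\|\tilde v\|^2,\qquad
\|Mv\|^2\le\Lambda\,v^\top Mv,\qquad \lambda\le\Lambda.
\]
\end{lem}
\begin{proof}
Take $M=P$. Its rows and columns sum to zero. This gives the identities and,
by the definition of $\lambda$, the first inequality. By Cauchy--Schwarz and
balance,
\[
\|Pv\|^2=\sum_i\Big\|\sum_j a_{ij}(v_i-v_j)\Big\|^2
\le\frac\Lambda2\sum_{i,j}a_{ij}\|v_i-v_j\|^2=\Lambda\,v^\top Pv.
\]
For a unit vector $v=\tilde v$ we get
$(v^\top Pv)^2\le\|Pv\|^2\le\Lambda v^\top Pv$, so
$\lambda\le v^\top Pv\le\Lambda$.
\end{proof}

\begin{lem}\label{lem_gap}
The gap $G=n\big(F(\frac1n\sum_ix_i)-F(z^*)\big)\ge\frac\mu2\|\bar x-x^*\|^2$
satisfies
\begin{equation}\label{eq_G}
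\dot G\le-\mu G-\tfrac12\|\bar y\|^2+\tfrac12\|\tilde x\|^2.
\end{equation}
\end{lem}
\begin{proof}
Averaging \eqref{eq_dyn} and using \eqref{eq_init} gives
$\dot{\bar x}=-\bar y$ and $\bar y=\overline{g(x)}$. Let
$r=\overline{g(\bar x)}=\mathbf 1_n\otimes\nabla F(\frac1n\sum_i x_i)$. Then
$\|r-\bar y\|\le\|\tilde x\|$, and $\|r\|^2\ge2\mu G$ by strong convexity. Now
use $2\dot G=-2r^\top\bar y=\|r-\bar y\|^2-\|r\|^2-\|\bar y\|^2$.
\end{proof}

The last lemma is needed only for nonlinear links. Let $\Psi_\ell(v)$ be the
sum of $\int_0^z h_\ell$ over the $np$ coordinates $z$ of $v$, and set
\[
W=\Psi_1(x)-\Psi_1(\bar x),\qquad U=\Psi_2(y),\qquad
\eta=\delta\|x\|,\qquad w=\|\tilde x\|+2\eta.
\]
For identity links, $W$ and $U$ are simply $\frac12\|\tilde x\|^2$ and
$\frac12\|y\|^2$.

\begin{lem}\label{lem_link}
Along every solution:
\begin{enumerate}
\item[(a)] $\frac k4\|\tilde x\|^2-k\eta^2\le W\le\frac12w^2$ and
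$\|\xi-h_1(\bar x)\|\le w\le\|\tilde\xi\|/k+3\eta$.
\item[(b)] $\frac k2\|y\|^2\le U\le\frac12\|y\|^2$, $\ \|\zeta\|\le\|y\|$, and
$k\|y\|\le\|\tilde\zeta\|+\|\bar y\|$.
\item[(c)] $W$ and $U$ are locally absolutely continuous, with
$\dot W=\xi^\top\dot x-h_1(\bar x)^\top\dot{\bar x}$ and
$\dot U=\zeta^\top\dot y$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) For $0\le s\le1$, the point $x_s=\bar x+s\tilde x$ has norm at most
$\|x\|$. So $h_1(x_s)$ is within $k\eta$ of $\varphi(x_s)$, and $\xi$ is within
$k\eta$ of $\varphi(x)$. As $\varphi$ is $1$-Lipschitz,
$\|\xi-h_1(\bar x)\|\le w$. Since $\varphi(\bar x)\perp\tilde x$, the slope
bounds give
\[
ks\|\tilde x\|^2\le\tilde x^\top\varphi(x_s)\le s\|\tilde x\|^2.
\]
Hence $W=\int_0^1\tilde x^\top h_1(x_s)\,ds$ lies between
$\frac k2\|\tilde x\|^2-k\eta\|\tilde x\|$ and
$\frac12\|\tilde x\|^2+\eta\|\tilde x\|$, which implies the bounds on $W$. The
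case $s=1$ gives
$k\|\tilde x\|^2-k\eta\|\tilde x\|\le\tilde x^\top\xi
\le\|\tilde x\|\|\tilde\xi\|$, and so the upper bound on $w$.

(b) The first two claims follow from \eqref{eq_sector}. For the third,
$k\|y\|^2\le y^\top\zeta=y^\top\tilde\zeta+\bar y^\top\zeta
\le\|y\|(\|\tilde\zeta\|+\|\bar y\|)$.

(c) Let $z(t)$ be a coordinate of $x$, $\bar x$, or $y$. The primitive of
$h_\ell$ is locally Lipschitz, so $\int_0^{z(t)}h_\ell$ is locally absolutely
continuous. The ordinary chain rule applies when $h_\ell$ is continuous at
$z(t)$. The other times lie in countably many level sets of $z$. On each of
these, both $z$ and $\int_0^z h_\ell$ have derivative zero almost everywhere.
\end{proof}

\begin{thm}[Linear links]\label{thm_lin}
Suppose Assumptions~\ref{ass_net}--\ref{ass_cost} and \eqref{eq_init} hold,
$h_1(z)=h_2(z)=\kappa z$ with $\kappa>0$, and $A$ is constant and symmetric. If
$0<\alpha<\kappa\lambda/L$, then $(x,y)\to(x^*,0)$ exponentially.
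\end{thm}
\begin{proof}
Take $\Kl=\Ku=\kappa$. In the units \eqref{eq_units}, $\xi=x$, $\zeta=y$, and
$\lambda>1$. Squaring $-y=\dot x+Px$, and applying Lemma~\ref{lem_graph} to the
equation for $y$, we obtain
\[
\tfrac d{dt}\,x^\top Px=\|y\|^2-\|\dot x\|^2-\|Px\|^2,\qquad
\tfrac d{dt}\|\tilde y\|^2\le(1-2\lambda)\|\tilde y\|^2+\|\dot x\|^2.
\]
Add these to twice \eqref{eq_G}. The terms $\|\dot x\|^2$ and $\|\bar y\|^2$
cancel, so $E=2G+x^\top Px+\|\tilde y\|^2$ satisfies
\[
\dot E\le-2\mu G-\big(\|Px\|^2-\|\tilde x\|^2\big)-2(\lambda-1)\|\tilde y\|^2
\le-\min\{\mu,\lambda-1\}\,E.
\]
The last step uses $\|Px\|^2\ge\lambda x^\top Px$ and
$\|\tilde x\|^2\le x^\top Px$. Thus $x-x^*$ and $\tilde y$ decay exponentially,
and so does $\bar y=\overline{g(x)-g(x^*)}$.
\end{proof}

\begin{thm}[Nonlinear links and switching digraphs]\label{thm_main}
Suppose Assumptions~\ref{ass_net}--\ref{ass_cost}, \eqref{eq_sector},
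\eqref{eq_defect}, and \eqref{eq_init} hold, and
\begin{equation}\label{eq_step}
0<\alpha\le\frac{\Kl^2}{16}\sqrt{\frac\lambda\Lambda}\cdot\frac{\lambda}{L\Ku},
\qquad \delta\le\frac{\mu}{16L}.
\end{equation}
Then every solution of \eqref{eq_dyn} satisfies, for all $t\ge0$,
\begin{equation}\label{eq_result}
\|x(t)-x^*\|\le Ce^{-\alpha\mu t/4}
+23\sqrt{\Ku/\Kl}\;\frac L\mu\,\delta\|x^*\|,\qquad
\|y(t)\|\le Ce^{-\alpha\mu t/4}+C'\delta\|x^*\|.
\end{equation}
Here $C$ depends on the problem data and the initial state, and $C'$ only on
$\alpha,L,\mu,\lambda,\Kl,\Ku$. In particular, $(x,y)\to(x^*,0)$ exponentially
if $\delta=0$ or $x^*=0$.
\end{thm}
\begin{proof}
In the units \eqref{eq_units}, put
\[
V=G+W+bU,\qquad b=\frac4{k^2\lambda^2},\qquad D=\xi^\top P\xi.
\]
The step-size condition reads $b\sqrt{\lambda\Lambda}\le\frac14$. It implies
$b\lambda\le\frac14$, that is, $k^2\lambda\ge16$. By Lemma~\ref{lem_graph},
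$\|\tilde\xi\|\le\sqrt{D/\lambda}$ and $\|\dot x\|\le\sqrt{\Lambda D}+\|y\|$.
Lemma~\ref{lem_link} now gives
\begin{align}
\dot W&=-D-\tilde\xi^\top y-(\xi-h_1(\bar x))^\top\bar y\notag\\
&\le-D+\sqrt{D/\lambda}\,\|y\|+w^2+\tfrac14\|\bar y\|^2,\label{eq_W}\\
b\dot U&\le-b\lambda\|\tilde\zeta\|^2
+b\|y\|\big(\sqrt{\Lambda D}+\|y\|\big)\notag\\
&\le-\tfrac2\lambda\|y\|^2+\tfrac14\|\bar y\|^2
+\tfrac14\sqrt{D/\lambda}\,\|y\|+\tfrac1{4\lambda}\|y\|^2,\label{eq_U}
\end{align}
where the last line uses
$\|\tilde\zeta\|^2\ge\frac{k^2}2\|y\|^2-\|\bar y\|^2$. Add \eqref{eq_G},
\eqref{eq_W}, and \eqref{eq_U}. The terms $\|\bar y\|^2$ cancel. Since
$\|\tilde x\|\le w$ and
$\frac54\sqrt{D/\lambda}\,\|y\|\le\frac12D+\frac1\lambda\|y\|^2$, we get
\[
\dot V\le-\mu G+\tfrac32w^2-\tfrac12D-\tfrac3{4\lambda}\|y\|^2.
\]
By Lemma~\ref{lem_link},
$w^2\le4\|\tilde\xi\|^2/k^2+12\eta^2\le\frac14D+12\eta^2$ and
$bU\le\frac3{4\lambda}\|y\|^2$. Therefore
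\[
\dot V\le-S+24\eta^2,\qquad\text{where}\quad
S=\mu G+\tfrac12w^2+bU\ge\max\big\{\mu V,\ \tfrac{\mu^2}2\|x-x^*\|^2\big\}.
\]

It remains to absorb $\eta$. Since $\delta\le\mu/16$,
\begin{equation}\label{eq_eta}
\eta^2\le2\delta^2\|x^*\|^2+\tfrac{\mu^2}{128}\|x-x^*\|^2.
\end{equation}
Hence $24\eta^2\le48\delta^2\|x^*\|^2+\frac12S$, and so
$\dot V\le-\frac\mu2V+48\delta^2\|x^*\|^2$. The lower bounds on $G,W,U$,
together with \eqref{eq_eta} and Gr\"onwall's inequality, yield
\[
\tfrac{\mu k}5\|x-x^*\|^2+\tfrac{bk}2\|y\|^2
\le V+2\delta^2\|x^*\|^2
\le|V(0)|e^{-\mu t/2}+\tfrac{98}\mu\delta^2\|x^*\|^2.
\]
Take square roots, note that $5\cdot98<23^2$, and restore the units.
\end{proof}

\subsection{Discussions}
\begin{rem}
For $\kappa=1$ on a fixed undirected network, the range in
Theorem~\ref{thm_lin} is exactly \eqref{eq_claim}. For $\delta=0$,
Theorem~\ref{thm_main} gives the exact convergence claimed in \cite{source} for
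all small $\alpha$, with any sector and arbitrary switching. The bounds on
increments expressed by $\delta=0$ appear in \cite[Remark~4]{source} as a
consequence of \eqref{eq_sector}. They do not follow from it, as the piecewise
constant map $q$ shows.
\end{rem}

\begin{rem}
For $h_1=h_2=q$, Theorem~\ref{thm_main} applies when
$e^\rho\le1+\mu/(8L)$. It gives a relative residual $O(\rho L/\mu)$ in $x$,
with a constant independent of the network. No condition on the defect of $h_2$
is needed. So if only the trackers are quantized, convergence is exact for
every $\rho$, provided $\alpha$ satisfies \eqref{eq_step}.
\end{rem}

\begin{rem}\label{rem_init}
The vector $d=\frac1n\sum_i(y_i-\nabla f_i(x_i))$ is conserved. Adding
$d^\top z$ to each $f_i(z)$ leaves \eqref{eq_dyn} unchanged and enforces
\eqref{eq_init}. Both theorems therefore hold from any initial state, with
$z^*$ replaced by the minimizer of $F(z)+d^\top z$. This point is $z^*$ only if
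$d=0$. The choice $y(0)=0$ with random $x(0)$, made in
\cite[Algorithm~1]{source}, thus generally misses the optimizer even without
quantization.
\end{rem}

\section{Academic Examples}\label{sec_ex}
All examples have $p=1$ and constant weights $A=B$. The first three use two
nodes with $a_{12}=a_{21}=\lambda/2$.

\subsection{Log-Quantized Links}
Let $h_1=h_2=q$ and $0<\epsilon<1-e^{-\rho/2}$. Both coordinates of
$c=(1-\epsilon,1+\epsilon)$ lie in the cell $J=(e^{-\rho/2},e^{\rho/2})$, on
which $q=1$. Hence $(x,y)=(c,0)$ is an equilibrium of \eqref{eq_dyn} for all
costs and all $\alpha>0$.

\begin{exa}[The original theorem is false]\label{ex_false}
Take $f_i(z)=\frac12(z-c_i)^2$. Then $x^*=(1,1)\ne c$. The constant solution
$(c,0)$ satisfies both $y(0)=0$ and $y(0)=g(x(0))$, and it does not approach
the optimizer. This holds for every $\rho>0$ and every $\alpha>0$.

The failure persists on an open set of initial states. While $x\in J^2$, we
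have $\dot x=-\alpha y$ and $\dot y=-Q\zeta-\alpha y$. Since $q$ is monotone,
$y^\top Q\zeta=\frac\lambda2(y_1-y_2)(\zeta_1-\zeta_2)\ge0$. Thus
$\|y(t)\|\le e^{-\alpha t}\|y(0)\|$, and $x$ moves by at most $\|y(0)\|$.
Solutions that start near $(c,0)$ stay near it forever.
\end{exa}

\begin{exa}[The residual and the bound on $\delta$]\label{ex_res}
For $0<\mu<L/2$, take
\begin{equation}\label{eq_costs}
f_1(z)=\tfrac L2(z-z^*)^2,\qquad f_2(z)=\big(\mu-\tfrac L2\big)(z-z^*)^2,
\end{equation}
so that $F(z)=\frac\mu2(z-z^*)^2$. With $z^*=1-(L/\mu-1)\epsilon$ we have
$f_1'(c_1)+f_2'(c_2)=0$. So the equilibrium $(c,0)$ satisfies \eqref{eq_init},
while $c_2-z^*=\epsilon L/\mu$. If $\delta=(e^\rho-1)/2\le\frac12$, every
$\epsilon\in(0,\delta/2]$ is allowed, because
$1-(1+2\delta)^{-1/2}>\delta/2$.

For $\delta\le\mu/(16L)$, choose $\epsilon=\delta/2$. Then $0<z^*<1$ and
$\|c-x^*\|\ge\frac{L}{3\mu}\delta\|x^*\|$. For log-scale quantization, the
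residual for $x$ in \eqref{eq_result} is therefore optimal up to an absolute
constant.

For $4\mu/L\le\delta\le\frac12$, choose $\epsilon=\mu/(L-\mu)$. Then $z^*=0$,
and $(e^{j\rho}c,0)$ is an equilibrium satisfying \eqref{eq_init} for every
integer $j$. These equilibria are unbounded, so no estimate like
\eqref{eq_result} holds. A restriction $\delta=O(\mu/L)$ is therefore
necessary.
\end{exa}

\subsection{Linear Links}
Let $h_1(z)=h_2(z)=\kappa z$ and $g(x)=Hx$ with $H$ diagonal. Suppose that
\begin{equation}\label{eq_mode}
\big((sI+\kappa P)^2+\alpha sH\big)v=0,\qquad s\ne0,\quad v\ne0.
\end{equation}
Then $x=e^{st}v$, $y=-(sI+\kappa P)x/\alpha$ solves \eqref{eq_dyn}. Summing the
coordinates of \eqref{eq_mode} shows that it also satisfies \eqref{eq_init}.

\begin{exa}[The range in Theorem~\ref{thm_lin}]
Use \eqref{eq_costs} with $z^*=0$. The determinant in \eqref{eq_mode}, divided
by $s$, is the monic cubic
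\[
(s+\alpha\mu)\big((s+\kappa\lambda)^2+\alpha\mu s\big)-\alpha^2(L-\mu)^2s.
\]
As $\mu\to0$ it tends to $s\big((s+\kappa\lambda)^2-\alpha^2L^2\big)$, which is
negative for $0<s<\alpha L-\kappa\lambda$. If $\alpha>\kappa\lambda/L$ and
$\mu$ is small, there is thus a positive root and an unbounded solution. The
threshold in Theorem~\ref{thm_lin} is the best one independent of $\mu$, and
\eqref{eq_claim} is too large when $\Ku=\kappa<1$.
\end{exa}

\begin{exa}[The factor $\sqrt{\lambda/\Lambda}$]
Take $\kappa=1$, $H=LI$, and the directed cycle with unit weights on $n\ge10$
nodes. Here $\Lambda=2$, and $\lambda=1-\cos(2\pi/n)$ is also the numerator in
\eqref{eq_claim}. The Laplacian has an eigenvector $v$ with eigenvalue
$\lambda+\mathrm i\sigma$, where $\sigma=\lambda\cot(\pi/n)$. For
$s=\mathrm i(\lambda-\sigma)$ we have
$(s+\lambda+\mathrm i\sigma)^2=2\mathrm i\lambda^2$, so \eqref{eq_mode} holds
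at
\[
\alpha=\frac{2}{\cot(\pi/n)-1}\cdot\frac\lambda L<\frac\lambda L.
\]
Taking real parts gives a nonconstant periodic solution with a step-size inside
\eqref{eq_claim}. Since $\sqrt{\lambda/\Lambda}=\sin(\pi/n)$, letting
$n\to\infty$ shows that the constant $\frac1{16}$ in the step-size bound
\eqref{eq_step} cannot be replaced by any number above $2$.
\end{exa}

\section{Conclusions}\label{sec_con}
\subsection{Concluding Remarks}
A sector condition alone does not make gradient tracking exact, so the main
theorem of \cite{source} does not hold as stated. One Lyapunov function, common
to all the network topologies, gives exact convergence when increments are
sector-bound. The same function gives a residual of optimal order under
log-scale quantization.

\subsection{Future Directions}
We have not determined whether the factor $\sqrt{\lambda/\Lambda}$ is needed on
switching undirected networks. Like the theorem they replace, our results
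concern continuous time, and the sampled algorithm needs its own analysis.

\end{document}
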